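# CORNERS, STEP-SIZES AND A FIFTH-ROOT MIXING BOUND FOR THE BALL WALK

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K\subseteq\mathbb R^n$ be a convex body with $B\subseteq K\subseteq dB$, where $B$ is the unit ball. Start the lazy ball walk from a density at most $M$ times the uniform one, and ask for total variation distance $\varepsilon$. Put $H=M/\varepsilon$. We show that, with a suitable step-size, $O^*(n^2d^2H^{1/5})$ steps suffice. For $n\ge5$, the exponent $1/5$ cannot be lowered by any choice of the step-size. Another step-size gives $O^*((n^2+H)d^2)$, so that values of $H$ up to $n^2$ cost only logarithmic factors. More generally, for each fixed $k$, we determine the worst-case mixing time up to powers of $\ln H$ for all step-sizes below $c_kH^{-1/k}/\sqrt n$, provided that $n>k$ and $\varepsilon$ is small.

The proof has three ingredients:

- random sections of bounded dimension, which assign an integer codimension to each corner,
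- an estimate of the volume of the corners of given codimension and width, and
- a Hardy inequality along rays, which bounds the time needed to leave them.

## 1. Introduction

The ball walk is one of the oldest methods for sampling a convex body. It picks a uniform point within distance $\delta$ of the current point, and moves there if that point is in the body. Kannan, Lovász and Simonovits (1997) identified two obstructions to its mixing. The *global* one is the diameter, and it calls for long steps. The *local* one is the presence of corners, and it calls for short steps. They separated the two by analyzing the *speedy walk*, which ignores the wasted steps, and by counting those steps afterwards.

We ask what the best compromise between the two obstructions is for the ball walk itself. What is the right step-size for a given start and a given precision, and how long does the walk then take?

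Suppose that $B\subseteq K\subseteq dB$, that the initial density is at most $M$ times the uniform one, and that we allow error $\varepsilon$. Put $H=M/\varepsilon$. The method of Lovász and Simonovits (1993) takes $\delta\approx1/(H\sqrt n)$, which makes the boundary negligible, and gives $O^*(n^2d^2H^2)$ steps; see Vempala (2005). (In our statements, $O^*$ hides powers of $\ln H$ only.) The speedy walk with $\delta\approx1/\sqrt n$, followed by a rejection step, uses about $Mn^2d^2$ oracle calls up to logarithms. The In-and-Out sampler of Kook, Vempala and M. S. Zhang (2026) replaces $d^2$ by the norm of the covariance matrix, and its bound is also linear in $M$. Kook and Vempala (2026) describe a linear dependence on $M$ as unavoidable for the ball walk.

We find that a nearly linear dependence is indeed unavoidable in the worst case when $\delta\approx1/\sqrt n$. However, it is *added* to the global term rather than multiplied by it. If $\delta$ is tuned, the dependence drops to $H^{1/5}$, and this exponent is exact. It comes from corners that are thin in four or five directions, however large $n$ is.

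These are results about the ball walk, and not a faster way to sample. Hit-and-run depends only logarithmically on $H$; see Lovász and Vempala (2006), Kook and Vempala (2026) and R. Zhang (2026).

### 1.1 The model

Throughout, $n\ge3$, $d\ge2$, $M\ge2$ and $0<\varepsilon\le1/2$. The set $K$ is a convex body with $B\subseteq K\subseteq dB$, and $Q$ is the uniform distribution on $K$.

At a point $x$, the *lazy ball walk* does nothing with probability $1/2$. Otherwise it draws $\xi$ uniformly from $\delta B$, and moves to $x+\xi$ if this point is in $K$. All steps are counted, wasted or not.

A distribution $Q_0$ is *$M$-warm* if $Q_0\le MQ$. Let $T_K$ be the least $t$ such that, from every $M$-warm start, the distribution $Q_t$ after $t$ steps satisfies $|Q_t-Q|_{tv}\le\varepsilon$. Let
$$T=T(n,d,\delta,M,\varepsilon)=\sup_K T_K .$$

## 2. The main results

Put $L=\ln H$ and $\mu=\delta\sqrt n$. For integers $m\ge2$, define
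$$R_m=\min\left\{d,\ \mu H^{1/(m+1)}\right\}^{m-2}.$$

**Theorem 2.1** *For every integer $k\ge3$ there are $c_k,C_k>0$ such that, if $\mu\le c_kH^{-1/k}$, then*
$$T\le C_kL^{k+1}\left(\frac{nd^2}{\delta^2}+d^2\max_{2\le m\le k}R_m\right).$$

For longer steps we have the following bound.

**Theorem 2.2** *There are absolute constants $c,C>0$ such that, if $\mu\le c/\sqrt L$, then*
$$T\le CL^3\left(\frac{nd^2}{\delta^2}+d^2H\right).$$

The proofs are given at the end of Section 5. We prove no upper bound for step-sizes beyond these ranges. The lower bound holds for all step-sizes.

**Theorem 2.3** *For every integer $m\ge3$ there are $c'_m,\varepsilon_m>0$ such that, if $n>m$ and $\varepsilon\le\varepsilon_m$, then for every $\delta>0$,*
$$T\ge c'_m\left(\frac{nd^2}{\delta^2}+d^2R_m\right).$$
*Moreover, a single body $K$, depending only on $n,m,d$, satisfies $T_K\ge c'_md^2(\mu^{-2}+R_m)$ for every $\delta>0$.*

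So for $n>k$ and small $\varepsilon$, Theorem 2.1 is exact up to a constant and the factor $L^{k+1}$. Two consequences answer our question.

**Corollary 2.4** *With $\delta=c_{10}H^{-1/10}/\sqrt n$, we have $T=O^*(n^2d^2H^{1/5})$. Conversely, if $n\ge5$, $d\ge H^{1/10}$ and $\varepsilon\le\varepsilon_4$, there is a body on which every step-size needs $\Omega(d^2H^{1/5})$ steps.*

**Corollary 2.5** *If $H\le n^2$, then $\delta=c/\sqrt{nL}$ gives $T=O^*(n^2d^2)$. Conversely, for every $0<\gamma\le1$ there is a $\gamma'>0$ with the following property. If $H\ge n^{2+\gamma}$, $d\ge n$, and $n$ and $1/\varepsilon$ are large enough in terms of $\gamma$, then $T\ge n^{2+\gamma'}d^2$ for every step-size.*

Theorem 2.3 and the corollaries are proved in Section 6. We first describe informally where the formula comes from.

### 2.1. Corners

A step has length about $\sigma=\delta/\sqrt n$ in any fixed direction. Suppose that a part of $K$ has width $w\sigma$ in $m$ directions, where $w<1$. A step there is accepted with probability about $w^m$.

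If we move a fraction $w\sigma$ of the way to the origin, the width changes by a constant factor, since $B\subseteq K$. This is a distance of at most $dw\sigma$, which takes about $(dw)^2$ proper steps. The time needed to leave is therefore about $d^2w^{2-m}$.

Such parts can have measure about $(\mu w)^{m+1}$, and they matter only if this exceeds $1/H$. Also, nothing is gained by taking $w<1/d$. These two restrictions on $w$ give the time $d^2R_m$.

The main work is to show that an arbitrary body behaves in this way, with an *integer* $m$ and with constants independent of $n$. Integrality matters: allowing real $m$ would give the exponent $10-4\sqrt6=0.2020\ldots$ in place of $1/5$.

### 2.2. Preliminaries

**a. Notation.** The following parameters are used throughout.

| | |
|---|---|
| $H=M/\varepsilon$, $L=\ln H$ | the quality of the start relative to the precision |
| $\sigma=\delta/\sqrt n$ | the length of a step in one direction |
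| $\mu=n\sigma$ | the step-size in units of $1/\sqrt n$ |
| $a(x)=1-\lVert x\rVert_K$ | the *depth* of $x$, where $\lVert\cdot\rVert_K$ is the gauge of $K$ |
| $b(x)=\min\{a(x),1/n\}$ | the truncated depth |
| $\ell(x)=\mathsf P(x+\xi\in K)$ | the local conductance |
| $p_\tau(x)=\mathsf P(x+\tau G\in K)$ | its Gaussian version ($G$ is standard Gaussian) |

In Sections 3–5, the letters $C,c$ denote positive constants depending only on $k$. In Section 6 they depend only on $m$.

**b. Preliminaries from probability.** The transition operator $P$ is self-adjoint on $L^2(Q)$, with spectrum in $[0,1]$. Its Dirichlet form is
$$\mathcal E(f)=\langle f,(I-P)f\rangle=\frac14\int_KD_f\,dQ,\qquad D_f(x)=\mathsf E\left[(f(x+\xi)-f(x))^2\,1_K(x+\xi)\right].$$

We can write $G=\chi U$, where $U$ is uniform in $B$, and $\chi^2$ is an independent chi-square variable with $n+2$ degrees of freedom. Since $\mathsf E\chi^{2j}\ge n^j$, for every unit vector $\theta$ the even moments of $\xi\cdot\theta$ are at most those of $N(0,\sigma^2)$.

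**c. Preliminaries from geometry.** The functions $\ell$ and $p_\tau$ are log-concave. For $x\in K$ they are non-increasing in $\delta$ and $\tau$, respectively, since $K$ is star-shaped about $x$. If $\delta\le1$, then $\ell(0)=1$, so $\ell$ is non-increasing along rays from the origin.

If we write $x=(1-a)y$ with $y\in\partial K$, then under $Q$ the depth $a$ is independent of $y$ and has density $n(1-a)^{n-1}$.

We use the Brunn–Minkowski theorem and Cauchy's projection formula (see Schneider 2014), together with the following two results.

**Lemma 2.6** (Rogers and Shephard 1958). *Let $S\subseteq\mathbb R^k$ be a convex body and $E$ a $j$-dimensional subspace. The $j$-volume of any section of $S$ parallel to $E$, times the $(k-j)$-volume of the projection of $S$ on $E^\perp$, is at most $\binom kj\mathrm{vol}(S)$.*

**Lemma 2.7** (Payne and Weinberger 1960; Bebendorf 2003). *If $u$ is a $C^1$ function with mean $0$ on a convex body of diameter $\Delta$, then $\int u^2\le(\Delta/\pi)^2\int|\nabla u|^2$.*

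## 3. Local conductance and depth

Fix $k\ge3$, and put
$$s=\sqrt{2\ln(1440kH)},\qquad b_0=\frac{\sigma}{d\sqrt L}.$$
Then $s\ge2$ and $\sqrt L\le s\le C\sqrt L$. In Sections 3–5 we assume that
$$\mu\le\frac1{8s}.\tag{1}$$
This follows from the hypothesis of Theorem 2.1 if $c_k$ is small. With $k=3$, it also follows from the hypothesis of Theorem 2.2.

**Lemma 3.1.** *For $x\in K$ we have $p_{2\sigma}(x)\le2\ell(x)$.*

**Proof.** The local conductance at $x$ for step-size $r$ is at most $\max\{1,(\delta/r)^n\}\,\ell(x)$. Take $r=2\sigma\chi$ and average. It remains to note that
$$\mathsf E\left(\frac{\delta}{2\sigma\chi}\right)^n=\left(\frac n4\right)^{n/2}\frac{2^{-n/2}}{\Gamma(1+n/2)}\le\left(\frac e4\right)^{n/2}\le1.\qquad\square$$

Suppose that $\|y\|_K=1+r$ with $r\ge0$, and let $0\le a<1$. Since $B\subseteq K$, the point $y$ is at distance at least $a+r$ from the convex set $(1-a)K$. Hence
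$$\mathsf P\big(y+\tau G\in(1-a)K\big)\le e^{-(a+r)^2/(2\tau^2)}.\tag{2}$$
The set of points with $1+r\le\|y\|_K\le1+r+dr$ has volume at most $ne^{nr}\mathrm{vol}(K)\,dr$.

**Lemma 3.2.** *There is an absolute constant $0<c_1<1/2$ such that $Q(\ell<c_1/H)\le1/(36H)$.*

**Proof.** Let $p=p_{2\sigma}$ and $q=1-1/L$. Since $H\ge4$, we have $q\ge1/4$. The function $p^{-q}$ is convex, so $p(x)^{-q}\le\mathsf E\,p(x+2\sigma G)^{-q}$. Integrating over $K$, and using (2) with $a=0$, we get
$$\int_Kp^{-q}\,dQ\le\frac1{\mathrm{vol}(K)}\int_{\mathbb R^n}p^{1-q}\le1+\int_0^\infty ne^{nr-r^2/(8\sigma^2L)}\,dr\le1+\mu\sqrt{8\pi L}\,e^{2\mu^2L}.$$
By (1), this is at most $2$. Lemma 3.1 and Markov's inequality give
$$Q(\ell<c_1/H)\le2(2c_1/H)^q\le2e(2c_1)^{1/4}/H.\qquad\square$$

Next we show that most points see little of the boundary at scales below their depth. The computation follows the proof of Theorem 4.16 in Kannan, Lovász and Simonovits (1997). Let
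$$F=\left\{x\in\mathrm{int}\,K:\ p_{b(x)/(2s)}(x)<1-\frac1{20k}\right\}.$$

**Lemma 3.3.** *We have $Q(F)\le1/(36H)$. If $x\in K\setminus F$ and $b(x)\ge4s\sigma$, then $\ell(x)\ge1/4$.*

**Proof.** Let $0<a\le1/n$ and $\tau=a/s$. By the symmetry of the Gaussian kernel and by (2),
$$\int_{(1-a)K}(1-p_\tau)\,dQ\le\int_0^\infty ne^{nr}e^{-s^2/2-s^2r/a}\,dr=\frac{na\,e^{-s^2/2}}{s^2-na}\le na\,e^{-s^2/2}.$$
Put $a_j=2^{-j}/n$ for $j\ge0$. A point $x\in F$ with $a_j\le b(x)<2a_j$ lies in $(1-a_j)K$ and satisfies $1-p_{a_j/s}(x)>1/(20k)$. Summing over $j$ gives $Q(F)\le40k\,e^{-s^2/2}=1/(36H)$.

In the second assertion, $p_{2\sigma}(x)\ge p_{b(x)/(2s)}(x)\ge1/2$, and Lemma 3.1 applies. $\square$

**Definition 3.4.** Let $W\ge4/\mu^2$. A point $x\in K$ is *$W$-bad* if at least one of the following holds:

(i) $\ell(x)<c_1/H$;

(ii) $a(x)\ge1/(2n)$ and $\ell(x)<1/4$;

(iii) $b(x)\ge b_0$ and $b(x)^2>\sigma^2W\ell(x)$.

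The quantity $b^2/(\sigma^2\ell)$ in (iii) is the escape time of Section 2.1, divided by $d^2$. The next theorem is the geometric core of the paper. Put $R=\max_{2\le m\le k}R_m$, and note that $R\ge R_2=1$.

**Theorem 3.5** *For a sufficiently large $C$, the $W$-bad points have measure at most $1/(12H)$ in each of the following cases:*

(a) $W=4/\mu^2+CLH$;

(b) $W=4/\mu^2+CL^{k-1}R$, *provided that $\mu\le c_kH^{-1/k}$.*

**Proof of (a).** Discard $F$ and the points satisfying (i). Together they have measure at most $2/(36H)$. Let $Y$ be the set of the remaining bad points.

By (1) we have $1/(2n)\ge4s\sigma$, so Lemma 3.3 excludes (ii) on $Y$. It also excludes (iii) when $b(x)\ge4s\sigma$, because then $b(x)^2\le\sigma^2/\mu^2\le\sigma^2W\ell(x)$. Thus every $x\in Y$ satisfies
$$x\notin F,\qquad b_0\le b(x)<4s\sigma,\qquad b(x)^2>\sigma^2W\ell(x).\tag{3}$$
Since $\ell\ge c_1/H$ on $Y$, the set $Y$ is empty as soon as $W\ge16s^2H/c_1$. $\square$

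For (b), it remains to show that $Q(Y)\le1/(36H)$. This is done in the next section.

## 4. The volume of the corners

Here we assume that $\mu\le c_kH^{-1/k}$, and in particular that $\mu\le1/(80k)$.

Let $\Gamma$ be a random $n\times k$ matrix with independent $N(0,16\sigma^2)$ entries and columns $g_1,\dots,g_k$. For $x\in\mathrm{int}\,K$, consider the convex body
$$S(x)=\{z\in[-1,1]^k:\ x+\Gamma z\in K\}.$$
Let $v(x)$ be its volume. Let $w(x)\le1$ be the largest $w$ such that $S(x)$ contains a translate of $[-w,w]^k$. We will use $v(x)$ in place of $\ell(x)$, and $w(x)$ in place of $b(x)/\sigma$.

### 4.1. Thin directions

Our first lemma selects the thin directions of a section. Put $A=(4k)^k$.

**Lemma 4.1.** *Let $S\subseteq[-1,1]^k$ be a convex body of volume $v$ that contains a translate of $[-w,w]^k$. Then there is a set $I\subseteq\{1,\dots,k\}$ such that every section of $S$ parallel to $\mathbb R^I$ has $|I|$-volume at most $Av$, and has width at most $1/2$ in each coordinate. In particular, $w^{|I|}\le Av$.*

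**Proof.** Let $\omega_J$ be the volume of the projection of $S$ on $\mathbb R^J$, with $\omega_\emptyset=1$. Choose $J$ to maximize $(2k)^{|J|}\omega_J$, and let $I$ be its complement. Then
$$\omega_J\ge(2k)^{-k},\qquad \omega_{J\cup\{i\}}\le\frac{\omega_J}{2k}\quad(i\in I).$$
By Lemma 2.6, every section parallel to $\mathbb R^I$ has volume at most $2^kv/\omega_J\le Av$.

Now apply Lemma 2.6 to the projection of $S$ on $\mathbb R^{J\cup\{i\}}$. Its chords in direction $i$ have length at most $k\,\omega_{J\cup\{i\}}/\omega_J\le1/2$. These lengths are exactly the widths of the sections in coordinate $i$. $\square$

### 4.2. Projections of inner bodies

For $I\subseteq\{1,\dots,k\}$, let $\Gamma_I$ consist of the columns indexed by $I$, and let $E_I$ be their span. For a nonempty compact convex set $X$, write $X|E_I^\perp$ for its orthogonal projection, and put
$$\Pi_I(X)=\det(\Gamma_I^{\mathsf T}\Gamma_I)^{1/2}\ \mathrm{vol}_{n-|I|}(X|E_I^\perp).$$
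We set $\Pi_I=0$ if the columns are dependent, and $\Pi_\emptyset=\mathrm{vol}$.

Let $Z=\Gamma[-1,1]^k=\sum_i[-g_i,g_i]$. Adding the segments one at a time gives the standard formula
$$\mathrm{vol}(X+rZ)=\sum_I(2r)^{|I|}\,\Pi_I(X).\tag{4}$$

Since $B\subseteq K$, the surface area of $K$ is at most $n\,\mathrm{vol}(K)$. Hence Cauchy's formula gives $\mathsf E\,\Pi_{\{i\}}(K)\le2\mu\,\mathrm{vol}(K)$. Call $\Gamma$ *typical* if
$$\sum_i\Pi_{\{i\}}(K)\le20k\mu\,\mathrm{vol}(K).$$
This happens with probability at least $9/10$. Put $K_r=\{x:\ x+rZ\subseteq K\}$.

**Lemma 4.2.** *If $\Gamma$ is typical, then for every $I$ and every $0<r\le1$,*
$$\Pi_I(K)\le C\mu^{|I|}\mathrm{vol}(K),\qquad\Pi_I(K)-\Pi_I(K_r)\le Cr\mu^{|I|+1}\mathrm{vol}(K).$$

**Proof.** Let $\rho=1/(80k\mu)\ge1$, so that $2\rho\sum_i\Pi_{\{i\}}(K)\le\mathrm{vol}(K)/2$. The function $t\mapsto\ln\mathrm{vol}(K+tZ)$ is concave, and (4) gives its derivative at $0$. Hence
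$$\mathrm{vol}(K+\rho Z)\le e^{1/2}\mathrm{vol}(K)\le2\,\mathrm{vol}(K).$$
By (4), this proves the first inequality.

We can obtain $K_\rho$ from $K$ by eroding successively by the segments $[-\rho g_i,\rho g_i]$. The $i$th erosion shortens each chord parallel to $g_i$ by at most $2\rho|g_i|$, so it removes volume at most $2\rho\,\Pi_{\{i\}}(K)$. Thus $\mathrm{vol}(K_\rho)\ge\mathrm{vol}(K)/2$.

By convexity, $K_r\supseteq(1-r/\rho)K+(r/\rho)K_\rho$. The Brunn–Minkowski theorem now gives
$$\mathrm{vol}(K_r+\rho Z)\ge\mathrm{vol}(K+\rho Z)^{1-r/\rho}\,\mathrm{vol}(K_\rho)^{r/\rho}\ge4^{-r/\rho}\,\mathrm{vol}(K+\rho Z).$$
Therefore
$$\sum_I(2\rho)^{|I|}\big(\Pi_I(K)-\Pi_I(K_r)\big)=\mathrm{vol}(K+\rho Z)-\mathrm{vol}(K_r+\rho Z)\le\frac{3r}{\rho}\,\mathrm{vol}(K).$$
Every term on the left is non-negative, and the second inequality follows. $\square$

Call $\{z\in\mathbb R^I:\ x+\Gamma_Iz\in K\}$ the *$I$-fiber* of $x$. Consider the points of $K$ whose $I$-fiber is bounded and has volume at most $t$. By Fubini's theorem, they form a set of volume at most $t\,\Pi_I(K)$. Those among them for which $x+E_I$ misses $K_r$ form a set of volume at most $t\,(\Pi_I(K)-\Pi_I(K_r))$.

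**Lemma 4.3.** *Let $\Gamma$ be typical, $w_0>0$ and $\Lambda\ge4^kA$. Put $u_m=(A/\Lambda)^{1/(m-2)}$. Then*
$$Q\left(w(x)\ge w_0,\ \ w(x)^2>\Lambda v(x)\right)\le C\sum_{\substack{3\le m\le k\\ u_m>w_0}}(\mu u_m)^{m+1}.$$
*Furthermore, the points $x$ for which $S(x)$ misses the boundary of $[-1,1]^k$ have measure at most $C\mu^k$.*

**Proof.** Take $x$ in the first set, and write $w=w(x)$ and $v=v(x)$. Apply Lemma 4.1 to $S(x)$, and let $m=|I|$. Then
$$w^m\le Av<(A/\Lambda)\,w^2.$$
Since $w\le1$ and $A<\Lambda$, this forces $m\ge3$ and $w_0\le w<u_m\le1/4$. Choose $r=2^{-j}u_m$, with $j\ge0$, so that $r/2\le w<r$.

The section $S(x)\cap\mathbb R^I$ contains $0$, so it lies in $[-1/2,1/2]^I$. By convexity, it is then the whole $I$-fiber of $x$. Its volume is at most $Av\le u_m^{m-2}r^2$.

Moreover, $x+E_I$ misses $K_r$. Otherwise some $z$ in the fiber would satisfy $z+[-r,r]^k\subseteq S(x)$, contrary to $w<r$.

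By Lemma 4.2, the points with a given pair $(I,j)$ therefore have measure at most $Cu_m^{m-2}r^3\mu^{m+1}$. Summing over $j$ and $I$ proves the first assertion.

If $S(x)$ misses the boundary of the cube, then it is the whole $\{1,\dots,k\}$-fiber of $x$, and its volume is at most $2^k$. The first inequality of Lemma 4.2 now gives the second assertion. $\square$

### 4.3. Back to the local conductance

**Proof of Theorem 3.5(b).** Put
$$w_0=\frac{b_0}{8ks\sigma}\ge\frac{c}{Ld},\qquad\Lambda=C_1L^{k-2}R,$$
where $C_1\ge4^kA$ is a large constant. For $3\le m\le k$ we have
$$\frac1{u_m}\ge\left(\frac{C_1}A\right)^{1/(k-2)}L\,\min\left\{d,\ \mu H^{1/(m+1)}\right\}.$$
If the minimum is $d$, then $u_m<w_0$. Otherwise $(\mu u_m)^{m+1}\le(A/C_1)^{1/(k-2)}/H$. Also, $\mu^k\le c_k^k/H$.

Let $X_\Gamma$ be the union of the two sets in Lemma 4.3. If $C_1$ is large and $c_k$ is small, it follows that $Q(X_\Gamma)\le1/(72H)$ for every typical $\Gamma$.

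Choose the constant in the definition of $W$ so that $W\ge20\cdot8^k(8ks)^2\Lambda$. Fix $x\in Y$. We claim that, with probability at least $7/10$, the matrix $\Gamma$ is typical and $x\in X_\Gamma$.

First we bound $w(x)$ from below. Let $r=b(x)/(8s\sigma)$; by (3), $r\le1/2$. The vector $rg_i$ has the law of $(b(x)/2s)G$, and $x\notin F$. So with probability at least $9/10$, all $2k$ points $x\pm rg_i$ lie in $K$. In that case $S(x)$ contains the convex hull of the points $\pm re_i$, and
$$w(x)\ge\frac rk=\frac{b(x)}{8ks\sigma}\ge w_0.\tag{5}$$

Next we bound $v(x)$ from above. Suppose that $S(x)$ contains a point $z_0$ on the boundary of the cube. Then $\frac34z_0+\frac14S(x)$ is a subset of $S(x)\cap\{\|z\|_\infty\ge1/2\}$ with volume $4^{-k}v(x)$. For each fixed $z$ with $\|z\|_\infty\ge1/2$, Lemma 3.1 gives
$$\mathsf P(x+\Gamma z\in K)=p_{4\sigma|z|}(x)\le p_{2\sigma}(x)\le2\ell(x).$$
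Hence
$$\mathsf E\big[v(x);\ S(x)\text{ meets the boundary of the cube}\big]\le2\cdot8^k\ell(x).$$
So with probability at least $9/10$, either $S(x)$ misses the boundary of the cube, or
$$v(x)\le20\cdot8^k\ell(x).\tag{6}$$

Inequalities (3), (5) and (6) together give $w(x)^2>\Lambda v(x)$. This proves the claim. Integrating over $x\in Y$, we get $\frac7{10}Q(Y)\le1/(72H)$, and hence $Q(Y)\le1/(36H)$. $\square$

## 5. Mixing

In this section, $W\ge4/\mu^2$ is any number for which the $W$-bad points have measure at most $1/(12H)$. We derive a weak Poincaré inequality in the sense of Röckner and Wang (2001). For the use of such inequalities with Markov chains, see Andrieu, Lee, Power and Wang (2023).

### 5.1. Smoothing

Let $\kappa(z)=\min\{1,\ n(1-|z|^2/\delta^2)_+\}$. For a measurable $f:K\to[0,1]$, define
$$\tilde\ell(x)=\mathsf E\big[\kappa(\xi)1_K(x+\xi)\big],\qquad u(x)=\frac{\mathsf E\big[\kappa(\xi)f(x+\xi)1_K(x+\xi)\big]}{\tilde\ell(x)}.$$
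Both expectations are convolutions of a bounded function with a compactly supported Lipschitz function, so they are $C^1$. Clearly $0\le u\le1$.

**Lemma 5.1.** *On $K$ we have $\ell/2\le\tilde\ell\le\ell$, and*
$$|\nabla\ln\tilde\ell|\le\frac{8\sqrt{\ln(2/\ell)}}{\sigma},\qquad(u-f)^2\le\frac{2D_f}{\ell},\qquad|\nabla u|^2\le\frac{384\ln(2/\ell)}{\sigma^2\ell}\,D_f.$$

**Proof.** We have $\kappa=1$ on the ball of radius $\delta\sqrt{1-1/n}$. Since $K$ is star-shaped about $x$, it follows that $\tilde\ell\ge(1-1/n)^{n/2}\ell\ge\ell/2$. Jensen's inequality then gives $(u-f)^2\le D_f/\tilde\ell\le2D_f/\ell$.

Let $\theta$ be a unit vector. The moment bound of Section 2.2 gives $\mathsf E\exp((\xi\cdot\theta)^2/4\sigma^2)\le\sqrt2$. Conditioning on $x+\xi\in K$ and using Jensen's inequality, we get
$$\mathsf E\big[(\xi\cdot\theta)^21_K(x+\xi)\big]\le4\sigma^2\ell\ln(2/\ell).$$
Since $|\partial_\theta\kappa(z)|\le2|z\cdot\theta|/\sigma^2$, the Cauchy–Schwarz inequality gives the bound on $\nabla\ln\tilde\ell$. Finally,
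$$\partial_\theta u(x)=-\frac{\mathsf E\big[\partial_\theta\kappa(\xi)\,(f(x+\xi)-u(x))\,1_K(x+\xi)\big]}{\tilde\ell(x)},$$
and
$$\mathsf E\big[(f(x+\xi)-u(x))^21_K(x+\xi)\big]\le2D_f+2\ell\,(u-f)^2\le6D_f.$$
One more application of Cauchy–Schwarz completes the proof. $\square$

### 5.2. Cutting off the corners

Let $K^0=\{x\in(1-1/n)K:\ \ell(x)\ge1/4\}$. This is a convex body.

**Lemma 5.2.** *There is a set $K'\subseteq K$, star-shaped about the origin, such that*
$$K'\cap(1-1/n)K=K^0,\qquad Q(K\setminus K')\le\frac1{2H},$$
*and every $x\in K'$ satisfies*
$$\ell(x)\ge\frac{c_1}H,\qquad\max\{b(x),2b_0\}^2\le C\sigma^2W\ell(x).\tag{7}$$

**Proof.** Call a point *very bad* if at least one of the following holds:

- $\ell<c_1/H$;
- $a\ge1/n$ and $\ell<1/4$;
- $b\ge2b_0$ and $b^2>4\sigma^2W\ell$.

Let $K'$ consist of those $x$ for which the segment $[0,x]$ contains no very bad point. A point with $\ell\ge1/4$ is never very bad, and $\ell$ is non-increasing along rays. Hence $K'\cap(1-1/n)K=K^0$.

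Consider a very bad point with truncated depth $b$. All points of its ray with depth in $[b/2,b]$ are $W$-bad. They carry a fraction at least $nb/(2e)$ of the mass of the ray, whereas the points beyond the very bad point carry a fraction at most $nb$. Therefore
$$Q(K\setminus K')\le\frac{2e}{12H}\le\frac1{2H}.$$

It remains to prove the second inequality in (7) when $b(x)<2b_0$. Note that $2b_0\le1/n$. Let $x'\in[0,x]$ have depth $2b_0$. Then $|x-x'|\le2b_0d=2\sigma/\sqrt L$. Along $[x',x]$ we have $\ell\ge c_1/H$, so Lemma 5.1 gives $\ell(x')\le C\ell(x)$. Since $x'$ is not very bad, $(2b_0)^2\le4\sigma^2W\ell(x')$. $\square$

The next lemma is a Hardy inequality. Related arguments along rays, for the whole body, were used by Narayanan, Rajaraman and Srivastava (2025) and by Kook and Vempala (2026).

**Lemma 5.3.** *Let $u$ be a $C^1$ function on $K$, and let $\alpha$ be its mean on $K^0$. Then*
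$$\int_{K'}(u-\alpha)^2\,dQ\le Cd^2\int_{K^0}|\nabla u|^2\,dQ+Cd^2\int_{K'}b^2|\nabla u|^2\,dQ.$$

**Proof.** Lemma 2.7 bounds the integral over $K^0$.

Now fix $y\in\partial K$, and suppose that on this ray $K'$ extends out to depth $a_1<1/n$. The points of the ray with depth in $[1/n,2/n]$ are then in $K^0$. Put $\varphi(a)=u((1-a)y)-\alpha$. For $t\in[1/n,2/n]$, integration by parts gives
$$\int_{a_1}^t\varphi^2=(t-a_1)\varphi(t)^2-2\int_{a_1}^t(a-a_1)\varphi\varphi'\le\frac2n\varphi(t)^2+\frac12\int_{a_1}^t\varphi^2+2\int_{a_1}^ta^2\varphi'^2.$$
Rearranging and averaging over $t$, we get
$$\int_{a_1}^{1/n}\varphi^2\le4\int_{1/n}^{2/n}\varphi^2+4\int_{a_1}^{2/n}a^2\varphi'^2.$$
For $a\le2/n$ we have $1/9\le(1-a)^{n-1}\le1$, $a\le2b$ and $|\varphi'|\le d|\nabla u|$. Integrate over $y$, and apply Lemma 2.7 once more. $\square$

### 5.3. The upper bounds

**Theorem 5.4** *For every measurable $f:K\to[0,1]$,*
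$$\mathrm{Var}_Q(f)\le\tau\,\mathcal E(f)+\frac1{2H},\qquad\text{where }\ \tau=Cd^2\left(\frac1{\sigma^2}+LW\right).$$

**Proof.** Let $u$ be the smoothing of $f$ from Section 5.1, and let $\alpha\in[0,1]$ be its mean on $K^0$.

On $K^0$, Lemma 5.1 gives $|\nabla u|^2\le CD_f/\sigma^2$. On $K'$, Lemma 5.1 and (7) give
$$b^2|\nabla u|^2\le CLW\,D_f,\qquad(u-f)^2\le\frac{C\sigma^2W}{b_0^2}\,D_f=Cd^2LW\,D_f.$$
By Lemma 5.3, therefore, $\int_{K'}(f-\alpha)^2\,dQ\le\tau\,\mathcal E(f)$. The set $K\setminus K'$ contributes at most $1/(2H)$ to $\int_K(f-\alpha)^2\,dQ$. $\square$

**Proof of Theorems 2.1 and 2.2.** Let $0\le f\le1$. Since $0\le P\le I$, Theorem 5.4 gives
$$\mathrm{Var}(Pf)\le\mathrm{Var}(f)-\mathcal E(f)\le\mathrm{Var}(f)-\frac1\tau\left(\mathrm{Var}(f)-\frac1{2H}\right).$$
We may take $\tau\ge1$. As $0\le Pf\le1$, we can iterate, and we obtain $\mathrm{Var}(P^tf)\le1/H$ for $t=\lceil\tau\ln(2H)\rceil$.

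Write the initial density with respect to $Q$ as $Mf_0$, where $0\le f_0\le1$. For every measurable $X\subseteq K$, reversibility gives
$$|Q_{2t}(X)-Q(X)|=M\,\big|\mathrm{Cov}(P^tf_0,\,P^t1_X)\big|\le\frac MH=\varepsilon.$$
Hence
$$T\le CLd^2\left(\sigma^{-2}+LW\right).$$
Recall that $\mu^{-2}\le\sigma^{-2}=n/\delta^2$. Theorem 3.5(b) now yields Theorem 2.1, and Theorem 3.5(a) with $k=3$ yields Theorem 2.2. $\square$

## 6. Lower bounds

In this section $\delta>0$ is arbitrary.

**Lemma 6.1.** *Suppose that $f:K\to[0,1]$ satisfies $\min\{M/2,\ 1/\mathsf E_Qf\}\,\mathrm{Var}(f)>2\varepsilon$. Then $T_K\ge\mathrm{Var}(f)/(2\mathcal E(f))$.*

**Proof.** Let $\beta=\min\{M/2,\ 1/\mathsf E_Qf\}$. Then $1+\beta(f-\mathsf E_Qf)$ is the density of an $M$-warm distribution. Since $\lambda^t\ge1-t(1-\lambda)$ for $0\le\lambda\le1$, the walk started from it satisfies
$$|Q_t-Q|_{tv}\ge\beta\,\mathrm{Cov}(f,P^tf)\ge\beta\big(\mathrm{Var}(f)-t\,\mathcal E(f)\big).$$
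This exceeds $\varepsilon$ whenever $t\le\mathrm{Var}(f)/(2\mathcal E(f))$. $\square$

The body exhibiting the local obstruction is
$$K^{(m)}=\left\{(z,y)\in\mathbb R^m\times\mathbb R^{n-m}:\ |z|\le2h\right\},\qquad h=1-|y|/d.$$
Since $d\ge2$, it satisfies $B\subseteq K^{(m)}\subseteq dB$.

**Lemma 6.2.** *Let $n>m\ge3$ and $0<h_0\le1/n$. On $K^{(m)}$, put $f=(1-h/h_0)_+$ and $\eta=(nh_0)^{m+1}$. Then $\mathsf E_Qf\le C\eta$, $\mathrm{Var}(f)\ge c\eta$, and*
$$\mathcal E(f)\le\frac{C\eta}{d^2}\left(\frac\sigma{h_0}\right)^2,\qquad\mathcal E(f)\le\frac{C\eta}{d^2}\min\left\{d,\frac\sigma{h_0}\right\}^{2-m}.$$

**Proof.** Under $Q$, the variable $h$ has density
$$\frac{n!}{m!\,(n-m-1)!}\,h^m(1-h)^{n-m-1}.$$
On $[0,2/n]$, this is within constant factors of $n^{m+1}h^m$. So $Q(h<h_0)\le C\eta$, $Q(f\ge1/2)\ge c\eta$ and $Q(f=0)\ge c$. The bounds on the mean and the variance follow.

By symmetry,
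$$\mathcal E(f)=\frac12\int_K\mathsf E\left[(f(x)-f(x+\xi))_+^2\,1_K(x+\xi)\right]dQ(x).$$
Only points $x=(z,y)$ with $h<h_0$ contribute. Fix such a point, write $\xi=(\xi_z,\xi_y)$, and put $\zeta=|\xi_y\cdot y|/|y|$. By concavity, the step increases $h$ by at most $\zeta/d$. Hence
$$(f(x)-f(x+\xi))_+\le\min\{1,\ \zeta/(dh_0)\}.$$
Since $\mathsf E\zeta^2\le\sigma^2$, this proves the first bound on $\mathcal E(f)$.

For the second bound, note that the step is accepted only if $|z+\xi_z|\le2(h_0+\zeta/d)$. Let $\pi_j$ be the volume of the $j$-dimensional unit ball. Then $\pi_{n-m}/\pi_n\le Cn^{m/2}$. Integrating first over $\xi_z$, we find that the expectation at $x$ is at most
$$C\sigma^{-m}\,\mathsf E'\left[\min\left\{1,\frac{\zeta}{dh_0}\right\}^2\left(h_0+\frac\zeta d\right)^m\right],$$
where under $\mathsf E'$ the vector $\xi_y$ is uniform in the ball of radius $\delta$ in $\mathbb R^{n-m}$.

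Since $n-m\ge n/(m+1)$, we have $\mathsf E'\zeta^j\le C\sigma^j$ for $j\le m+2$. If $h_0\ge\sigma/d$, the last display is therefore at most $Cd^{-2}(h_0/\sigma)^{m-2}$. If $h_0\le\sigma/d$, it is at most $Cd^{-m}$. $\square$

**Proof of Theorem 2.3.** Take $K=K^{(m)}$, and choose $h_0$ so that $\eta=C_2/H$. Here $C_2$ is a large constant, and $\varepsilon_m$ is small enough that $\eta\le1$. By Lemma 6.2,
$$\min\{M/2,\ 1/\mathsf E_Qf\}\,\mathrm{Var}(f)\ge\min\{cC_2\varepsilon,\ c\}>2\varepsilon.$$
Since $\sigma/h_0=\mu(H/C_2)^{1/(m+1)}$, Lemma 6.1 gives $T_K\ge cd^2R_m$.

With $h_0=1/n$ instead, the first bound on $\mathcal E(f)$ gives $T_K\ge cd^2/\mu^2$. This proves the assertion about a single body.

For the global term, take the cylinder $[-d/2,d/2]\times B^{n-1}$ and $f=1/2+x_1/d$. Then $\mathrm{Var}(f)=1/12$ and $\mathcal E(f)\le\sigma^2/(4d^2)$. For $\varepsilon<1/24$, Lemma 6.1 gives $T\ge nd^2/(6\delta^2)$. $\square$

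**Proof of Corollary 2.4.** Apply Theorem 2.1 with $k=10$ and $\mu=c_{10}H^{-1/10}$, where we may assume that $c_{10}\le1$. The global term is $O(n^2d^2H^{1/5})$. We also have
$$R_m\le H^{(m-2)\left(\frac1{m+1}-\frac1{10}\right)}.$$
For $m=2,3,\dots,10$, the exponents are
$$0,\quad\tfrac3{20},\quad\tfrac15,\quad\tfrac15,\quad\tfrac6{35},\quad\tfrac18,\quad\tfrac1{15},\quad0,\quad-\tfrac4{55}.$$
This proves the upper bound.

Conversely, the body $K^{(4)}$ needs at least $cd^2\left(\mu^{-2}+\min\{d,\mu H^{1/5}\}^2\right)$ steps. If $\mu\le H^{-1/10}$, the first term in the parentheses is at least $H^{1/5}$. Otherwise the second one is. $\square$

**Proof of Corollary 2.5.** The first assertion is a special case of Theorem 2.2.

For the second, choose $m\ge5$ so that $(2+\gamma)(m-2)/(m+1)\ge2+\gamma/2$. If $\mu\le n^{-\gamma/(4m)}$, then $n/\delta^2\ge n^{2+\gamma/(2m)}$. Otherwise
$$R_m\ge\min\{n^3,\ n^{2+\gamma/4}\}.$$
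In both cases, Theorem 2.3 gives the assertion with $\gamma'=\gamma/(3m)$ once $n$ is large enough. $\square$

**References**

C. Andrieu, A. Lee, S. Power and A. Q. Wang (2023): Weak Poincaré inequalities for Markov chains: theory and applications, arXiv:2312.11689.

M. Bebendorf (2003): A note on the Poincaré inequality for convex domains, *Z. Anal. Anwendungen* **22**, 751–756.

R. Kannan, L. Lovász and M. Simonovits (1997): Random walks and an $O^*(n^5)$ volume algorithm for convex bodies, *Random Structures and Algorithms* **11**, 1–50.

Y. Kook and S. S. Vempala (2026): Spectral gaps of hit-and-run and coordinate hit-and-run, arXiv:2608.16878.

Y. Kook, S. S. Vempala and M. S. Zhang (2026): In-and-Out: algorithmic diffusion for sampling convex bodies, *Random Structures and Algorithms* **68**, e70061.

L. Lovász and M. Simonovits (1993): Random walks in a convex body and an improved volume algorithm, *Random Structures and Algorithms* **4**, 359–412.

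L. Lovász and S. Vempala (2006): Hit-and-run from a corner, *SIAM J. Comput.* **35**, 985–1005.

H. Narayanan, A. Rajaraman and P. Srivastava (2025): Sampling from convex sets with a cold start using multiscale decompositions, *Probab. Theory Related Fields* **191**, 1169–1232.

L. E. Payne and H. F. Weinberger (1960): An optimal Poincaré inequality for convex domains, *Arch. Rational Mech. Anal.* **5**, 286–292.

M. Röckner and F.-Y. Wang (2001): Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups, *J. Funct. Anal.* **185**, 564–603.

C. A. Rogers and G. C. Shephard (1958): Convex bodies associated with a given convex body, *J. London Math. Soc.* **33**, 270–281.

R. Schneider (2014): *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press.

S. Vempala (2005): Geometric random walks: a survey, in: *Combinatorial and Computational Geometry*, MSRI Publications **52**, 577–616.

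R. Zhang (2026): Hit-and-run mixes as fast as the ball walk, arXiv:2608.13487.
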